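# The number of support points of sequential designs under model uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential design can be asymptotically as efficient as the optimal design for the true model, even if that model is only known to belong to a list of candidates. We ask how many different experimental conditions such a design has to use, and we answer this question for linear models and the $D$-criterion.

For a known model with $p$ parameters, efficiency $1-\epsilon$ requires of order $p/\epsilon$ support points in the worst case, where $\epsilon\ge1/p$. For an unknown member of a nested list the exact order is $p/\epsilon^2$. For full efficiency the worst case rises from $p(p+1)/2$ to $p^3/6+O(p^2)$. We give an algorithm that attains these bounds for non-nested lists as well, up to an additive term of order $p\log^*p$. Its bound depends neither on the number of candidates nor on the size of the largest one. For trigonometric regression of unknown degree, the sharp price at confidence $1-\delta$ is the factor $2^{1-\delta}$.

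## 1 Introduction

An optimal design is computed for one model and can be poor in another. When several models are plausible, one may optimize a compound criterion (Läuter, 1974; Dette, 1990), or experiment in stages and let the data decide (Hill et al., 1968; Biswas and Chaudhuri, 2002; May and Tommasi, 2014). Ai, Dette, Liu and Yu (2023) follow the second route. They apply Thompson sampling to the optimal designs of the candidates and show, under a margin condition on the selection step, that the efficiency in the true model tends to one.

Their target, the $\mathcal M$-optimal design, has two defining properties. It is optimal for the true model, and it has as few support points as possible, because each new experimental condition has to be paid for. Their theorems concern the first property, and the second behaves quite differently. Observations taken under a wrong model are diluted as the experiment continues, whereas a condition that has been set up once stays in the support. This raises a question that does not seem to have been asked: *how many support points does it cost not to know the model?*

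For a known model with $p$ parameters, there is a $D$-optimal design with at most $p(p+1)/2$ points (Pukelsheim, 2006), and $O(p/\epsilon)$ points give efficiency $1-\epsilon$ (Singh and Xie, 2020, building on Nikolov, 2015). Applying the latter bound to each member of a chain of models gives only $O(p^2/\epsilon)$.

The closest work on reusing points is that of Arras et al. (2019). They keep least squares stable in a growing sequence of spaces with $O(p\log p)$ points in total. Their reference measure is the same for all spaces, as it is for the nested spherical designs of Jatoi and Zhuang (2026). In our problem the optimal design moves with the model. Braess and Dette (2007) count support points under a different kind of uncertainty, that about a nonlinear parameter in a one-stage design.

**Our contribution:** We determine the worst-case number of support points in terms of the dimension $p$ of the *true* model. For nested lists the answer is as follows.

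| Limiting efficiency | Model known | Model unknown |
|---|---|---|
| $1-\epsilon$, where $1/p\le\epsilon<1$ | $\Theta(p/\epsilon)$ | $\Theta(p/\epsilon^2)$ |
| $1$ | $p(p+1)/2$ | $p^3/6+O(p^2)$ |

More precisely, model uncertainty multiplies the worst case by a factor of order $\min(h,1/\epsilon)$, where $h$ is the length of the longest chain of candidates ending in the true model. The lower bounds hold for all sequential designs, including randomized ones.

For non-nested lists the experimenter cannot know which regression functions will enter next. We construct an algorithm that nevertheless attains the same bounds, up to an additive term of order $p\log^*p$. Here $\log^*$ is the iterated logarithm, which is at most $5$ for $p\le2^{65536}$. Finally, we find the exact constant in the trigonometric example by which Ai et al. motivate their definition.

## 2 Preliminaries

### 2.1 Problem setups

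Let $\mathcal X$ be a compact metric space. An observation at $x\in\mathcal X$ equals $\eta(x)$ plus an independent $N(0,\sigma^2)$ error, where $\sigma>0$ is known. A *model* is a finite-dimensional linear space of continuous functions on $\mathcal X$. The mean $\eta\neq0$ lies in at least one member of a list $\mathcal M=\{M_1,\dots,M_K\}$. We put $p_j=\dim M_j$ and $\bar p=\max_jp_j$. The list is *nested* if $\{0\}\ne M_1\subsetneq\dots\subsetneq M_K$. The following is assumed throughout.

**Condition 1.**

(a) The list $\mathcal M$ is closed under intersections.

(b) There is a probability measure $\mu$ on $\mathcal X$ such that every nonzero function in $M_1+\dots+M_K$ is nonzero $\mu$-almost everywhere.

Part (a) can be arranged by adding the intersections to the list. It ensures that there is a smallest candidate containing $\eta$, which we call $M_{\rm true}$. Part (b) holds, with $\mu$ uniform, for analytic regression functions on a cube or a circle.

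We write $p=\dim M_{\rm true}$. We let $h\le p$ be the largest number of nonzero candidates in an increasing chain ending in $M_{\rm true}$.

A design $\xi$ is a probability measure with finite support. Let $v_j(x)$ be the vector of basis functions of $M_j$, let $I_j(\xi)=\int v_jv_j^\top d\xi$, and let $\xi_j^*$ maximize $\det I_j$. The efficiency of $\xi$ in $M_j$ is

$$\mathrm{Eff}_j(\xi)=\{\det I_j(\xi)/\det I_j(\xi_j^*)\}^{1/p_j}.$$

We use three standard facts (Kiefer and Wolfowitz, 1960; Pukelsheim, 2006):

- The matrix $I_j(\xi_j^*)$ is unique.
- The inequality $v_j^\top I_j(\xi_j^*)^{-1}v_j\le p_j$ holds on $\mathcal X$.
- One can choose $\xi_j^*$ with at most $p_j(p_j+1)/2$ support points.

A set *carries* $\xi$ if it contains the support of $\xi$.

### 2.2 Sequential designs

A sequential design chooses $x_1,x_2,\dots$, each on the basis of the earlier data and of external randomization. Let $\bar\xi_n$ be the empirical measure of $x_1,\dots,x_n$. The quantity of interest is

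$$N=\#\{x_1,x_2,\dots\},$$

the number of different conditions that are ever used.

**Definition 1.** Let $0\le\epsilon<1$. A sequential design is *$\epsilon$-efficient* if, for every $\eta$ and every $\tau>0$,

$$\mathbb P_\eta\{\mathrm{Eff}_{\rm true}(\bar\xi_n)\ge1-\epsilon-\tau\}\to1\qquad(n\to\infty).$$

For $\epsilon=0$ this is the conclusion of Theorem 1 of Ai et al. (2023), required for all parameter values. We put

$$\lambda=\min(p,1/\epsilon),$$

so that $\lambda=p$ if $\epsilon=0$. We also put $T_0=1$, $T_{i+1}=2^{T_i}$ and $\log^*x=\min\{i:T_i\ge x\}$.

## 3 Sequential designs by augmentation

To keep $N$ small, we must avoid running designs for models unrelated to the true one, and we must reuse points when the selected model grows.

We begin with the reuse of points. A *flag* is a sequence of models $\{0\}=V_0\subset V_1\subset V_2\subset\cdots$ with $\dim V_d=d$. We define designs $\zeta_d$ that depend on $V_1,\dots,V_d$ only. Let $\ell$ be the smallest power of two with $\ell\ge17/\epsilon$, and let $\ell=\infty$ if $\epsilon=0$.

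For $d<\ell$, let $\zeta_d$ be an optimal design for $V_d$ with at most $d(d+1)/2$ points.

For $d\ge\ell$, let $b$ be the power of two with $\ell b\le d<2\ell b$. Define the block lengths

$$b_i=\max(b/T_i^2,\,1),\qquad i=0,1,\dots,$$

and let $r$ be the largest of them that divides $d$. Then $\zeta_d$ is the empirical measure of the following exact design $X_d$, in which repeated runs are allowed.

- If $r=b$, then $X_d$ consists of $\ell^2b$ runs that maximize the determinant of the information matrix in $V_d$.
- If $r<b$, then $X_d$ consists of $X_{d-r}$ and $r+\lfloor\ell^2r^2/b\rfloor$ further runs, chosen to maximize the determinant in $V_d$.

Optimal augmentation goes back to Dykstra (1971), and rebuilding in blocks of several sizes is a device of Bentley and Saxe (1980). What matters here is the choice of block lengths and run sizes.

We next turn to model selection. Let $z_1,\dots,z_{\bar p+1}$ be drawn independently from $\mu$. Such a point counts towards $N$ only once it is used. The lack of fit of a model $M$ is measured by

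$$D(M)=\min_{f\in M}\ \max_{i\le\dim M+1}|\eta(z_i)-f(z_i)|.$$

Let $\hat D_t(M)$ be the same expression with $\eta(z_i)$ replaced by the mean of $t$ test observations at $z_i$. Fix $\delta\in(0,1)$. By Lemma 1 in the Appendix there is a constant $\Gamma$, depending only on $\mathcal M$, $\mu$ and $\delta$, such that for every $\eta$, with probability at least $1-\delta/2$,

$$D(M\cap M')\le\Gamma\max\{D(M),D(M')\}\quad\text{for all }M,M'\in\mathcal M.\tag{3.1}$$

As in tests of power one (Robbins, 1970), we use thresholds that are valid at all stages simultaneously:

$$c_t=\sigma\Big\{\frac2t\log\frac{4(\bar p+1)t(t+1)}{\delta}\Big\}^{1/2}.\tag{3.2}$$

This sequence decreases to zero.

**Algorithm 1.** Initialize $q=0$ and the trivial flag $V_0$. For $t=1,2,\dots$ carry out the following steps.

1. **Evaluation step.** Bring the number of test observations at each of $z_1,\dots,z_{q+1}$ up to $t$. Compute $\hat D_t(M)$ for all candidates of dimension at most $q$.

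2. **Selection step.** Call such a candidate $M$ *accepted* if
$$\hat D_t(M)\le c_t\quad\text{and}\quad\hat D_t(M')>(2\Gamma+1)c_t\ \text{ for all candidates }M'\subsetneq M.$$
If there are accepted models, take one of them, say $M$. If $M$ contains the last space of the current flag, extend the flag so that it ends in $M$. Otherwise start a new flag ending in $M$.

3. **Updating step.** If the flag ends in $V_d$ with $d\ge1$, take $\lceil t\,\zeta_d(\{x\})\rceil$ observations at each support point $x$ of $\zeta_d$. If $q<\bar p$ and no value computed in step 1 is at most $c_t$, increase $q$ by one.

**Remark 1.** A model is accepted only when all its submodels fit far worse than it does. By (3.1), this certifies that it is a *submodel of the true model*, although larger candidates may not even be estimable from the points in use.

## 4 Theoretical results

In this section $c$ and $C$ denote positive absolute constants.

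### 4.1 Upper bounds

**Theorem 1.** *For every $\eta$, with probability one, $M_{\rm true}$ is the only model accepted by Algorithm 1 at all sufficiently late stages. Moreover, $N<\infty$ and $\lim_n\mathrm{Eff}_{\rm true}(\bar\xi_n)\ge1-\epsilon$ with probability one.*

**Theorem 2.** *For every $\eta$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$N\le Cp\,\min\{h\lambda,\ \lambda^2+\log^*p\}.\tag{4.1}$$

*If $\epsilon=0$, then $N\le\binom{p+2}3+p+1$ on the same event.*

These bounds are free of $K$, $\bar p$, $\sigma$ and $\delta$. No separation between $\eta$ and the wrong models is assumed.

### 4.2 Nested lists and lower bounds

For nested lists the sequential problem reduces to a static one. Let $s_\epsilon(\mathcal M)$ be the smallest size of a set that carries, for each $j$, a design with $\mathrm{Eff}_j\ge1-\epsilon$.

**Theorem 3.** *Let $\mathcal M$ be nested, so that $M_{\rm true}=M_h$.*

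*(a) Let $\xi_1,\dots,\xi_K$ satisfy $\mathrm{Eff}_j(\xi_j)\ge1-\epsilon$, and let $\delta\in(0,1)$. There is an $\epsilon$-efficient sequential design such that for every $\eta$, with probability at least $1-\delta$,*
$$N\le1+\#\bigcup_{j\le h}\operatorname{supp}\xi_j.$$

*(b) For every $\epsilon$-efficient sequential design and every $\gamma>0$, there is $\eta$ with $M_{\rm true}=M_K$ and $\mathbb P_\eta\{N\ge s_\epsilon(\mathcal M)\}\ge1-\gamma$.*

Thus, in the worst case, the experimenter pays for an efficient design in every submodel of the true model, and for at most one further point. The next theorem determines how large this payment can be.

**Theorem 4.**

*(a) For every nested list, the designs in Theorem 3(a) can be chosen so that for every $\eta$, with probability at least $1-\delta$,*
$$N\le Cp\lambda\min(h,\lambda).$$

*(b) For all integers $1\le h\le p$ and all $\epsilon\in[0,1)$, there is a nested list of at most $h$ models of dimension at most $p$, satisfying Condition 1, with*
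$$s_\epsilon(\mathcal M)\ge c\,p\lambda\min(h,\lambda).$$

*(c) For all $1\le p_1<\dots<p_K$, there is a nested list with these dimensions, satisfying Condition 1, with $s_0(\mathcal M)=\sum_jp_j(p_j+1)/2$.*

The cases $h=1$ and $h=p$ give the two columns of the table in Section 1. For $p_j=j$ and $K=p$, part (c) gives $s_0=\binom{p+2}3$, which is within $p+1$ of the bound in Theorem 2. For non-nested lists, (4.1) has the optimal order whenever $h\le\lambda$ or $\lambda^2\ge\log^*p$.

**Remark 2.** The cost need not come from the true model's own design. Let $p$ be a power of two. In the proof of part (c), the vectors of the last type may be replaced by the rows of a Hadamard matrix. The $\mathcal M$-optimal design for the largest model then has $p$ points, while $s_0=\binom{p+1}3+p$.

**Remark 3.** The means in Theorem 3(b) lie close to submodels, as in the non-uniformity results of Leeb and Pötscher (2005). This is unavoidable. Suppose that $\eta$ is known to have sup-distance at least $\Delta$ from every candidate that does not contain it. Postpone all acceptances until $2c_t<\rho\Delta$, with $\rho$ as in Lemma 1. On the event in Theorem 2, only $M_{\rm true}$ is then accepted, so uncertainty costs at most $p+1$ extra points.

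## 5 Examples

### 5.1 Polynomial models

Consider linear, quadratic and cubic regression on $[-1,1]$. The optimal designs are unique, with supports $\{\pm1\}$, $\{0,\pm1\}$ and $\{\pm1/\sqrt5,\pm1\}$. Hence $s_0=5$, whereas the cubic model alone needs four points. By Theorem 3(b), no sequential design has both defining properties of $\mathcal M$-optimality for all parameter values, even for this short list.

Now consider $k$ factors on $[-1,1]^k$, and let $\mathcal M$ consist of the spans of all subsets of a finite set of monomials. This covers the families of interaction and response surface models in Sections 5.2 and 5.3 of Ai et al. (2023). By Theorem 2, $O(p/\epsilon^2+p\log^*p)$ factor combinations suffice, however many factors and monomials are under consideration.

### 5.2 Trigonometric regression

Let $\mathcal X$ be the circle, and let $M_j$ consist of the trigonometric polynomials of degree at most $j$. The $\mathcal M$-optimal design for degree $j$ has $p_j=2j+1$ points. A single design is optimal for all $K$ models, but it is wasteful when the true degree is small. We therefore ask for a bound proportional to the true dimension.

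Call $a>0$ *attainable at confidence $1-\delta$* if there is $j_0$ with the following property. For every $K$, some $0$-efficient sequential design satisfies

$$\mathbb P_\eta\{N\le a(2j+1)\}\ge1-\delta$$

for all $j_0\le j\le K$ and all $\eta$ of exact degree $j$.

**Theorem 5.** *Let $\delta\in(0,1)$. Every $a>2^{1-\delta}$ is attainable at confidence $1-\delta$, and no $a<2^{1-\delta}$ is.*

The upper bound uses doubling from a random start, a familiar device in online search (Kao et al., 1996). The lower bound shows that irregular nodes, unequal weights and use of the responses cannot improve on it.

## 6 Concluding remarks

Sequential experimentation removes the effect of model uncertainty on the limiting efficiency, but not its effect on the support. In the worst case, the number of support points per parameter grows from order $\lambda$ to order $\lambda^2$. The cost is governed by the chains of submodels of the true model, and the length of the list plays no role.

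We have not decided whether the term $p\log^*p$ is needed for non-nested lists. Our results count conditions rather than observations. The constant $\Gamma$ comes from a compactness argument, and the time until the true model is accepted does depend on the list and on $\eta$. Bounds for a fixed sample size, for other criteria and for nonlinear models remain open.

## A Appendix: Technical details

### A.1 Proof of the results in Section 4.1

We need three lemmas. Distances between functions refer to the supremum norm.

**Lemma 1.** *There are $\rho,\Gamma>0$, depending only on $\mathcal M,\mu,\delta$, such that the following holds for every $\eta$ with probability at least $1-\delta/2$. We have $D(M)\ge\rho\operatorname{dist}(\eta,M)$ for all $M\in\mathcal M$, and (3.1) holds. Moreover, with probability one, $D(M)=0$ if and only if $\eta\in M$.*

*Proof.* Let $U=M_1+\dots+M_K$, and write $D_u(M)$ for the lack of fit of $u\in U$. It is a seminorm on $U/M$, bounded by $\operatorname{dist}(u,M)$.

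Let $u\notin M$, and consider the functions in $M+\mathbb Ru$ that vanish at $z_1,\dots,z_i$. By Condition 1(b), the dimension of this space almost surely drops with each new point until it reaches zero. Hence $D_u(M)>0$ almost surely, which gives the last assertion.

Next, $\mathbb P\{D_u(M)<\rho\}\to0$ as $\rho\to0$, uniformly on the unit sphere of $U/M$. Otherwise there would be $u_k\to u$ on this sphere and $\rho_k\to0$ such that $\mathbb P\{D_u(M)<\rho_k+\|u_k-u\|\}$ is bounded away from zero, which is impossible. We can therefore choose $\rho$ so that the first inequality fails with probability at most $\delta/(2K)$ for each $M$.

Finally, $\operatorname{dist}(\cdot,M\cap M')$ and $\max\{\operatorname{dist}(\cdot,M),\operatorname{dist}(\cdot,M')\}$ are seminorms on the finite-dimensional space $U$ with the same kernel. So the first is at most $C_1$ times the second, with one constant $C_1$ for all pairs. Then (3.1) holds with $\Gamma=C_1/\rho$. ∎

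The next lemma uses expected determinants, as in Nikolov (2015), and the real-rootedness of expected characteristic polynomials, as in Marcus et al. (2015). Write $(n)_k=n(n-1)\cdots(n-k+1)$.

**Lemma 2.** *Let $v:\mathcal X\to\mathbb R^{q+r}$ satisfy $\int vv^\top d\xi=I$ for some design $\xi$. Let $A'$ be a nonnegative definite matrix of order $q+r$ whose leading $q\times q$ block $A$ satisfies $\det A\ge a^q$, where $a>0$. For every integer $m\ge0$ there are points $y_1,\dots,y_{r+m}$ with*

$$\log\det\Big(A'+\sum_iv(y_i)v(y_i)^\top\Big)\ge\log(r+m)_r+q\log(a+m)-\frac{mq^2}{2a^2}.$$

*The case $q=0$ is included.*

*Proof.* Draw $n=r+m$ points independently from $\xi$, and let $V$ have the columns $v(y_i)$. Let $e_k$ denote the sum of the principal minors of order $k$.

For any $k$ columns $V_S$ and any positive definite $B$, the Cauchy–Binet formula in an eigenbasis of $B$ gives $\mathbb E\det(V_S^\top BV_S)=k!\,e_k(B)$. For invertible $A'$ we expand $\det(I_n+V^\top A'^{-1}V)$ into principal minors and obtain

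$$\mathbb E\det(A'+VV^\top)=\sum_k(n)_k\,e_{q+r-k}(A').$$

By continuity this also holds for singular $A'$.

Keep only the terms $k=r+i$ with $i\ge0$. The inequality of the arithmetic and geometric means gives $e_{q-i}(A')\ge e_{q-i}(A)\ge\binom qia^{q-i}$. So the expectation is at least $(n)_rF(a)$, where

$$F(a)=\sum_i(m)_i\binom qia^{q-i}=\Big(1+\frac d{da}\Big)^ma^q.$$

By Rolle's theorem applied to $e^ag(a)$, the map $g\mapsto g+g'$ preserves real-rootedness. As $F$ has nonnegative coefficients, $F(a)=\prod_{i\le q}(a+\beta_i)$ with all $\beta_i\ge0$. The leading coefficients of $F$ give $\sum\beta_i=mq$ and $\sum(\beta_i-m)^2=mq(q-1)$. For $\beta\ge0$, Taylor's formula yields

$$\log(a+\beta)\ge\log(a+m)+\frac{\beta-m}{a+m}-\frac{(\beta-m)^2}{2a^2}.$$

Sum over the $\beta_i$, and choose points at which the determinant is at least its expectation. ∎

**Lemma 3.** *For every flag, $\zeta_d$ has efficiency at least $1-\epsilon$ in $V_d$ and at most $2d\min(d,\ell)$ support points. Moreover,*

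$$\#\bigcup_{d\le p}\operatorname{supp}\zeta_d\le5p\min(p,\ell)^2+2p\log^*p.$$

*Proof.* The assertions on a single $\zeta_d$ are clear for $d<\ell$. Let $\ell b\le d<2\ell b$ and put $n_0=\ell^2b$. Note that $\ell\ge32$. Let $L\le\log^*b$ be the first index with $b_L=1$. Then $b_0>\dots>b_L$ are powers of two.

*Size.* Unfolding the recursion, $X_d$ arises from $X_{d_0}$, where $d_0=b\lfloor d/b\rfloor$, by augmentations with block lengths $r\le b/2$. These lengths sum to less than $b$, and those equal to $b_i$ sum to less than $b_{i-1}$. Hence $X_d$ has at most $n_0+b+\ell^2b/2\le2n_0\le2\ell d$ runs.

*Efficiency.* Choose a basis of $V_d$ that is orthonormal under an optimal design for $V_d$ and whose first $q$ members span $V_q$ for each $q$. This basis is used only in the analysis, since the maximizers defining $X_q$ do not depend on the basis.

If $X_q$ has $n$ runs and unnormalized information matrix $A$ in $V_q$, call $q\log n-\log\det A$ its *loss*. The efficiency of $\zeta_d$ equals $\exp(-\text{loss of }X_d/d)$. We show that this loss is at most $17b$, so that the efficiency is at least $1-17/\ell\ge1-\epsilon$.

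By Lemma 2 with $q=0$ and $r=d_0$, the loss of $X_{d_0}$ is at most

$$-\sum_{i<d_0}\log(1-i/n_0)\le d_0^2/n_0\le4b.\tag{A.1}$$

Consider a step from $X_q$, with $n$ runs and loss at most $\Lambda\in[0,17b]$, to $X_{q+r}$. Put $m=\lfloor\ell^2r^2/b\rfloor$ and $a=ne^{-\Lambda/q}$. As $q\ge32b$, we have $a\ge n_0/2$. We also have $a+m\ge(n+m)e^{-\Lambda/q}$ and $(r+m)_r\ge\{(r+m)/e\}^r$. By Lemma 2, the loss of $X_{q+r}$ is at most

$$\Lambda+q\log\frac{n+r+m}{n+m}+r\log\frac{e(n+r+m)}{r+m}+\frac{2mq^2}{n_0^2}.$$

Now $q/n_0\le2/\ell$, $n+r+m\le2n_0$ and $r+m\ge n_0r^2/b^2$. So the three added terms are at most $r$, $r\{2+2\log(b/r)\}$ and $8r^2/b\le4r$, respectively.

Each step therefore raises the bound by at most $r\{7+2\log(b/r)\}$. The sum over all steps is at most

$$7b+2\sum_{i=1}^Lb_{i-1}\log T_i^2=7b+4b\log2\sum_{i=1}^L\frac1{T_{i-1}}\le13b.$$

Together with (A.1), this shows by induction that the bound never exceeds $17b$.

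*Union of the supports.* Among $d\in[\ell b,2\ell b)$ there are $\ell$ multiples of $b$, and there are at most $\ell b/b_i$ values with $r=b_i$. The number of runs introduced in this range is thus at most

$$\ell n_0+\sum_{i=1}^L\frac{\ell b}{b_i}\Big(b_i+\frac{\ell^2b_i^2}b\Big)\le\ell b\,(2\ell^2+L).$$

The powers of two $\ell b\le p$ sum to at most $2p$. The designs with $d<\ell$ contribute at most $p\min(p,\ell)^2$ further points. ∎

**Proof of Theorem 1.** Imagine infinite sequences of test observations at all of $z_1,\dots,z_{\bar p+1}$. Let $E_t$ be the event that, at each of these points, the mean of the first $t$ observations is within $c_t$ of $\eta$. By (3.2),

$$\mathbb P(E_t^c)\le\frac{\delta}{2t(t+1)}.$$

On $E_t$ we have $|\hat D_t(M)-D(M)|\le c_t$ for all $M$.

Almost surely, $E_t$ holds for all large $t$. By Lemma 1, we then have for all large $t$ that $\hat D_t(M)\le c_t$ if $M\supset M_{\rm true}$, and $\hat D_t(M)>(2\Gamma+1)c_t$ otherwise. So $q$ eventually is at least $p$, and from some stage on $M_{\rm true}$ is the only accepted model.

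The flag then stays fixed, so $N<\infty$. Stage $t$ uses $t+O(1)$ observations, all but $O(1)$ of which are allocated in the proportions of $\zeta_p$. Hence $\bar\xi_n\to\zeta_p$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** With probability at least $1-\delta$, all $E_t$ and the event in Lemma 1 hold. We argue on this event. Since $\hat D_t(M_{\rm true})\le c_t$ for all $t$, we always have $q\le p$. So at most $p+1$ test points are used.

Let $M$ be accepted at stage $t$, so that $D(M)\le2c_t$. Let $M'$ be any candidate with $D(M')\le2c_t$. Then (3.1) gives $\hat D_t(M\cap M')\le(2\Gamma+1)c_t$. By the acceptance rule, $M\cap M'=M$, that is, $M\subset M'$.

This applies to $M'=M_{\rm true}$. Because $c_t$ decreases, it also applies to every model accepted at stage $t$ or later. The accepted models therefore form an increasing chain inside $M_{\rm true}$, and the flag is never restarted.

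Consequently, at most $h$ designs are run, all among $\zeta_1,\dots,\zeta_p$ for one flag. Since $\min(p,\ell)\le34\lambda$, Lemma 3 gives (4.1). For $\epsilon=0$, use $\sum_{d\le p}d(d+1)/2=\binom{p+2}3$. ∎

### A.2 Proof of the results in Section 4.2

#### A.2.1 Proof of Theorem 3

Call a vector $(u_1,\dots,u_K)$ of integers *$\epsilon$-feasible* if there are sets $S_1\subset\dots\subset S_K$ with $\#S_j\le u_j$ such that $S_j$ carries a design with $\mathrm{Eff}_j\ge1-\epsilon$. Put $M_0=\{0\}$.

**Lemma 4.** *Consider a nested list, an $\epsilon$-efficient sequential design and $\gamma>0$. There are $\eta_j\in M_j\setminus M_{j-1}$ and $n_1<\dots<n_K$ such that, with $N_j=\#\{x_1,\dots,x_{n_j}\}$:*

*(i) under $\eta_K$, the vector $(N_1,\dots,N_K)$ is $\epsilon$-feasible with probability at least $1-\gamma$;*

*(ii) the laws of the first $n_j$ design points and responses under $\eta_j$ and under $\eta_K$ differ by at most $\gamma$ in total variation.*

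*Proof.* We first find $\tau>0$ such that every $(\epsilon+\tau)$-feasible vector is $\epsilon$-feasible. By Carathéodory's theorem, a design can be reduced to $p_j^2+1$ of its points without changing $I_j$. So a feasible vector stays feasible when its entries are truncated at $\sum_j(p_j^2+1)$, and only finitely many vectors need to be considered. A fixed vector that is $(\epsilon+\tau)$-feasible for all $\tau>0$ is $\epsilon$-feasible, as one sees by passing to convergent points and weights. Hence such a $\tau$ exists.

Put $\gamma'=\gamma/K^2$ and start with any nonzero $\eta_1\in M_1$. Given $\eta_j$, choose $n_j>n_{j-1}$ such that the event

$$F_j=\{\mathrm{Eff}_j(\bar\xi_{n_j})\ge1-\epsilon-\tau\}$$

has probability at least $1-\gamma'$ under $\eta_j$.

For $j<K$, choose $\eta_{j+1}\in M_{j+1}\setminus M_j$ so close to $\eta_j$ that the laws of the first $n_j$ runs differ by at most $\gamma'$ in total variation. This is possible by Pinsker's inequality, since their Kullback–Leibler divergence is at most $n_j\|\eta_{j+1}-\eta_j\|_\infty^2/(2\sigma^2)$.

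The triangle inequality gives (ii), and also $\mathbb P_{\eta_K}(F_j)\ge1-K\gamma'$. On $\bigcap_jF_j$, the sets $\{x_1,\dots,x_{n_j}\}$ show that $(N_1,\dots,N_K)$ is $(\epsilon+\tau)$-feasible. This gives (i). ∎

**Proof of Theorem 3.** Part (b) follows from Lemma 4(i), because feasibility implies $N\ge N_K\ge s_\epsilon(\mathcal M)$.

For part (a), draw one point $z$ from $\mu$ and put $Z_j=\operatorname{supp}\xi_j\cup\{z\}$. Define $c_t$ by (3.2), with $\#\bigcup_jZ_j$ in place of $\bar p+1$.

At stage $t$, examine $j=1,2,\dots$ in turn. Bring the number of test observations at each point of $Z_j$ up to $t$. Stop at the first $j$ for which some $f\in M_j$ is within $c_t$ of all the means on $Z_j$, or else at $j=K$. Then run $\xi_j$ as in step 3 of Algorithm 1.

Let $j<h$. Since $I_j(\xi_j)$ is nonsingular, at most one $f\in M_j$ agrees with $\eta$ on $\operatorname{supp}\xi_j$. Almost surely this $f$ differs from $\eta$ at $z$. As in the proof of Theorem 1, the examination almost surely stops at $h$ at all late stages, and so $\bar\xi_n\to\xi_h$. With probability at least $1-\delta$, all means are within $c_t$ of $\eta$ at all stages. In that case no $j>h$ is ever examined. ∎

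#### A.2.2 Proof of Theorem 4

**Part (a).** Refine the list to a flag $V_1\subset\dots\subset V_{\bar p}$. As this flag is known in advance, we can look ahead. For $d<\ell$ use $\zeta_d$. For $\ell b\le d<2\ell b$, put $d_1=\min(b\lceil d/b\rceil,\bar p)$ and use an exact optimal design with $\ell^2b$ runs for $V_{d_1}$.

Take a basis that is adapted to the flag and orthonormal under an optimal approximate design for $V_{d_1}$. Every regression vector then has squared norm at most $d_1$. Let $B$ be the normalized information matrix of the exact design, with diagonal blocks $B_1$ and $B_2$ of orders $d$ and $r=d_1-d<b$. As in (A.1), $\log\det B\ge-4b$.

Put $y=\log\det B_1$. From $y\le\operatorname{tr}B_1-d$ and $\operatorname{tr}B\le d_1$ we get $\operatorname{tr}B_2\le r-y$. Fischer's inequality $\det B\le\det B_1\det B_2$ and the bound $\log\beta\le\beta/2$ give

$$-4b\le y+(r-y)/2,\qquad\text{so that}\qquad y\ge-9b.$$

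By the trace bound, every design has log-determinant at most $d_1-d<b$ in $V_d$. The efficiency in $V_d$ is therefore at least $e^{-10b/d}\ge1-\epsilon$.

Each of these designs has at most $d\min(d,\ell)$ points, and each range $[\ell b,2\ell b)$ uses at most $\ell+1$ of them. Hence the union of the supports for $d\le p$ has at most $5p\min(p,\ell)^2$ points. The $h$ designs belonging to $M_1,\dots,M_h$ also have at most $hp\min(p,\ell)$ points in total. Theorem 3(a) now gives the assertion.

**Part (b).** If $\lambda<65$, a single polynomial model of dimension $p$ suffices, because $s_\epsilon\ge p$. Otherwise put

$$m=\lfloor\lambda/65\rfloor,\qquad k=\min(h,m),\qquad G=\lfloor p/(2m)\rfloor,\qquad\epsilon'=\frac1{64m}>\epsilon.$$

*Step 1: one block.* Let $H\subset\mathbb R^{m+1}$ be the subspace of vectors with coordinate sum zero, and let $\Pi$ be the projection onto $H$. For a pair $\pi=\{i<i'\}$ put $u_\pi=\sqrt{m/2}\,(\mathbf e_i-\mathbf e_{i'})$. Then $|u_\pi|^2=m$, and the average of $u_\pi u_\pi^\top$ over all pairs is $\Pi$.

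A point of *type* $s\in\{1,\dots,k\}$ is a vector

$$(m+s)^{-1/4}(u_\pi,w_1,\dots,w_s,0,\dots,0)\in H\times\mathbb R^k,\qquad w_i=\pm1.$$

Model $j$ consists of the linear functions of the $H$-component and of the next $j$ coordinates. Fix $j$, and let $q=m+j\le2m$ be the dimension of this model. Multiply its regression vector by $q^{1/4}$ and call the result $v$.

Points of type $j$ have $|v|^2=q$, and the uniform design on them has information matrix $I$. For the other types,

$$|v|^2=\sqrt{q(m+s)}\quad(s<j),\qquad|v|^2=q\sqrt{q/(m+s)}\quad(s>j).$$

Both values are at most $q-1/4$. For a nonsingular information matrix $B$ with eigenvalues $\beta_i$,

$$-\log\det B=\sum_i(\beta_i-1-\log\beta_i)+(q-\operatorname{tr}B),\tag{A.2}$$

and all terms on the right are nonnegative. In particular, the optimal determinant is one.

We claim that *a design with $-\log\det B\le1/8$ has at least $m^2/16$ support points of type $j$.*

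The last term of (A.2) shows that type $j$ has weight at least $1/2$. The other terms show that all $\beta_i\le2$. On $(0,2]$ we have $(\beta-1)^2\le4(\beta-1-\log\beta)$, so $\|B-I\|_F^2\le1/2$.

View the $H$-block of $B$ as a matrix of order $m+1$. Its off-diagonal entry at $\pi$ is $-mW_\pi/2$, where $W_\pi$ is at least the weight of the points of type $j$ with pair $\pi$. The corresponding entry of $\Pi$ is $-1/(m+1)$. Therefore

$$\sum_\pi\Big(W_\pi-\frac2{m(m+1)}\Big)^2\le\frac1{m^2}.$$

Suppose that $n$ pairs occur among the support points of type $j$. Summing $W_\pi$ over them and applying the Cauchy–Schwarz inequality gives

$$\frac12\le\frac{2n}{m^2}+\frac{\sqrt n}m.$$

This forces $n\ge m^2/16$ and proves the claim.

*Step 2: many blocks.* Take $G$ disjoint copies of this design space, each with its own parameters. Let $M_j$ be the direct sum of the $G$ copies of model $j$. Its dimension is $Gq\le p$.

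Consider a design that gives weight $\alpha_g$ to copy $g$ and has conditional information matrix $B_g$ there. Its efficiency is

$$\mathrm{Eff}_j=\prod_g(G\alpha_g)^{1/G}\prod_g(\det B_g)^{1/(qG)}\le\prod_g(\det B_g)^{1/(qG)}.$$

If $\mathrm{Eff}_j\ge1-\epsilon'\ge e^{-2\epsilon'}$, the nonnegative numbers $-\log\det B_g$ have average at most $2\epsilon'q\le1/16$. So the claim applies to at least $G/2$ copies. Points of different types are different, and hence

$$s_{\epsilon'}(\mathcal M)\ge kGm^2/32\ge kpm/128\ge c\,p\lambda\min(h,\lambda).$$

*Step 3: Condition 1.* The design space is a finite subset of $(H\times\mathbb R^k)^G$, and all regression functions are linear. Add a small closed ball around the origin, and let $\mu$ be uniform on it. Then Condition 1 holds.

Deleting the points in the ball from a design changes its information matrices by an amount that tends to zero with the radius, uniformly over all designs. Renormalizing the remaining weights can only increase the determinants. So, for a small enough radius, every design with efficiency at least $1-\epsilon$ on the enlarged space restricts to a design with efficiency at least $1-\epsilon'$ on the original one. The bound of Step 2 thus holds for $s_\epsilon$ on the enlarged space.

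**Part (c).** For each $s\in\{p_1,\dots,p_K\}$ we construct $s(s+1)/2$ vectors $v_i\in\mathbb R^s$ and weights $\omega_i>0$ with three properties:

1. $|v_i|^2=s$ and $\sum_i\omega_iv_iv_i^\top=I$.
2. The matrices $v_iv_i^\top$ are linearly independent.
3. For $1\le q<s$, the first $q$ coordinates of $v_i$ have squared norm less than $\sqrt{sq}$.

The identity is a convex combination of the matrices $vv^\top$ with $v\in\{\pm1\}^s$, and all of these have trace $s$. By Carathéodory's theorem, repeating vectors if necessary, we obtain exactly $s(s+1)/2$ vectors with properties 1 and 3.

A small generic perturbation gives property 2. Let $B=\sum\omega_iv_iv_i^\top$ for the perturbed vectors. Replace $v_i$ by $B^{-1/2}v_i$ rescaled to length $\sqrt s$, and replace $\omega_i$ by $\omega_i|B^{-1/2}v_i|^2/s$. This restores property 1 and preserves property 2. It also preserves property 3 if the perturbation is small.

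Let the points of type $s$ be the vectors $s^{-1/4}v_i$, padded with zeros to length $p_K$. Let $\mathcal X$ consist of these points and of the ball of radius $1/2$, with $\mu$ uniform on the ball. Let $M_j$ be spanned by the first $q=p_j$ coordinates.

After multiplication by $q^{1/4}$, the regression vectors of type $q$ have squared norm $q$. All others have smaller norm, where property 3 is used for the types $s>q$. By property 1 and (A.2), a design is optimal for $M_j$ exactly when its information matrix is $I$, and it is then supported on type $q$. By property 2 it is unique and uses all points of that type. Summing over $j$ gives the assertion. ∎

### A.3 Proof of Theorem 5

Let the *strength* of a design $\xi$ be the least integer $k\ge1$ with $\int e^{\mathrm ikx}d\xi\ne0$. The optimal information matrix is unique and equals that of the uniform distribution. Hence $\xi$ is optimal for $M_j$ if and only if its strength is at least $p_j$. The uniform design on $k$ equidistant points has strength $k$.

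*Upper bound.* Fix a large integer $A$, and let $W$ be uniform on $[0,1)$. Let $i_j$ be the least integer $i\ge0$ with $A2^{W+i}\ge p_j$. Let $\xi_j$ be uniform on $\lceil A2^W\rceil2^{i_j}$ equidistant points, one of which is $0$. These designs are optimal, and their supports are nested.

For $p_j\ge2A$ we have $A2^{W+i_j}=2^{W'}p_j$, with $W'$ uniform on $[0,1)$. Apply Theorem 3(a) conditionally on $W$, with error probability $\delta'$. If $\eta$ has exact degree $j$, then outside an event of probability $\delta'$,

$$N\le1+(1+1/A)2^{W'}p_j\le(1+2/A)2^{W'}p_j.$$

If $a>2^{1-\delta}$, it follows that $\mathbb P_\eta(N\le ap_j)\ge1-\delta$ once $A$ is large and $\delta'$ is small.

*Lower bound.* It suffices to consider $1<a<2^{1-\delta}$. We use two observations.

- A design of strength $k$ has at least $k$ points, since $1,e^{\mathrm ix},\dots,e^{\mathrm i(k-1)x}$ are orthonormal under it.
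- Two designs of strengths $k<k'$ together have at least $2k$ points. Indeed, their difference is a nonzero signed measure that annihilates $2k-1$ consecutive exponentials. On at most $2k-1$ points this would contradict the nonsingularity of Vandermonde matrices.

Let $(u_1,\dots,u_K)$ be $0$-feasible, with sets $S_j$. The largest strength carried by $S_j$ is at least $p_j$ and is nondecreasing in $j$. Let $k_1<k_2<\cdots$ be its distinct values, and put $k_0=1$.

If $k_{i-1}<p_j\le k_i$, then $S_j$ carries a design of strength $k_i$ and, for $i\ge2$, one of strength $k_{i-1}$. Hence $u_j\ge\max(k_i,2k_{i-1})$, which also holds for $i=1$. So $u_j\le ap_j$ implies

$$p_j\in J_i=[\alpha_i,k_i],\qquad\alpha_i=\max(k_i,2k_{i-1})/a.$$

For nonempty $J_i$ we have

$$\sum_{p_j\in J_i}\frac2{p_j}\le\log\frac{k_i}{\alpha_i}+\frac4{k_i}.$$

Put $x=\log_2a\in(0,1)$ and $y=\log_2(k_i/k_{i-1})$. Then

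$$\log_2(k_i/\alpha_i)=\min(x,\,x+y-1)\le xy.$$

The interval $J_i$ is nonempty only if $k_i\ge(2/a)k_{i-1}$. So the terms $4/k_i$ sum to at most a constant depending on $a$. The logarithmic terms with $k_i<p_K$ are bounded by a telescoping sum, and the one remaining relevant term is at most $\log a$. Every $0$-feasible vector therefore satisfies

$$\sum_{j\le K}\frac2{p_j}\,\mathbb I(u_j\le ap_j)\le\log_2a\cdot\log p_K+C(a).\tag{A.3}$$

Suppose that $a$ is attainable, and apply Lemma 4. For $j_0\le j\le K$, part (ii) and $N_j\le N$ give $\mathbb P_{\eta_K}(N_j\le ap_j)\ge1-\delta-\gamma$. Taking expectations in (A.3) on the event in part (i), we obtain

$$(1-\delta-2\gamma)\sum_{j=j_0}^K\frac2{2j+1}\le\log_2a\cdot\log(2K+1)+C(a).$$

Divide by $\log K$, let $K\to\infty$, and then let $\gamma\to0$. This gives $a\ge2^{1-\delta}$, a contradiction. ∎
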